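# Certainty Equivalence Can Be Made Robust Unless Integrators Come in Fours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust controller stabilizes every plant in a confidence set. We ask whether the ordinary linear quadratic regulator (LQR) can do the same when it is given one well-chosen model that is still statistically plausible. We answer this for every stabilizable plant whose unit-circle eigenvalues each have one Jordan block, which includes every stabilizable single-input plant. For a single input, such a model exists within a constant multiple of the confidence radius, however expensive control is, with one exception. It fails to exist when the plant has no eigenvalue outside the unit circle and has 1 or −1 as an eigenvalue of multiplicity divisible by four. For chains of integrators we compute the best constant, and when no constant suffices, the exact exponent. On the exceptional plants, no root-$N$ accurate estimator followed by LQR improves on the burn-in time of least squares, which grows linearly with the control weight. On the exceptional integrator chains, domain randomization over only two models has a burn-in time independent of that weight.

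## 1 Introduction

A controller computed from a learned model must cope with the error in that model. Robust control and domain randomization do so by changing the synthesis problem, so that it involves many models at once. A simpler remedy changes only the model: make it somewhat harder to control than the estimate, and pass it to the usual solver. For Markov decision processes with rectangular uncertainty this pessimism loses nothing, because the robust policy is optimal for a least favorable model (Iyengar, 2005; Nilim and El Ghaoui, 2005).

We study how far this remedy goes for the linear quadratic regulator. The plant $\theta=[A\ \ B]\in\mathbb R^{n\times(n+m)}$ evolves as
$$X_{t+1}=AX_t+BU_t+W_t,\qquad W_t\sim\mathcal N(0,I)\ \text{i.i.d.}\tag{1}$$
The cost of the feedback $U_t=KX_t$ is
$$J_q(K,\theta)=\limsup_{T\to\infty}\frac1T\,\mathbf E\sum_{t=1}^T\big(q\|X_t\|_Q^2+\|U_t\|_R^2\big).\tag{2}$$
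Here $Q,R\succ0$ are fixed and $q\in(0,1]$, so $1/q$ is the relative price of control. The optimal gain is $K_q(\theta)$.

Fujinami et al. (2025a, Section 3.2) call a set of plants *robustly stabilizable by certainty equivalence* if the LQR gain of one member stabilizes all members, with bounded state covariance. Their short burn-in time for robust control rests on this property. They illustrate it on a scalar, nearly marginal plant with $q=10^{-3}$. There the gain of the estimate can fail, while the gain of the most unstable member of a wide interval stabilizes that whole interval. For general plants they verify the property only at radii where the estimate itself already works. This leaves a basic question.

> When does a single plausible model have an LQR gain that stabilizes the whole confidence set?

### 1.1 Contributions

- **Classification.** For plants with one Jordan block per unit-circle eigenvalue, we give a necessary and sufficient condition for such a model to exist within $O(r)$ of a ball of radius $r$, uniformly in $q$ (Theorem 1). The obstruction requires an eigenvalue $\pm1$ whose multiplicity is divisible by four. For a single input, any strictly unstable mode removes it.
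- **Sharp constants.** For $k$ integrators, the nearest suitable model is at distance $(L_k+o(1))r$, with $L_k$ explicit, unless $4\mid k$. In that case the distance is of order $r^{k/(k+1)}$ (Theorem 2).
- **A separation between one model and two.** On exceptional plants, every root-$N$ accurate estimator followed by LQR needs order $1/q$ experiments (Corollary 4). On integrator chains, domain randomization over two models needs $O(1)$ (Theorem 3).

### 1.2 Related Work

**Certainty equivalence and model selection.** Mania et al. (2019) and Simchowitz and Foster (2020) show that every sufficiently accurate model yields a good gain. The accuracy they require is polynomial in the norm of the Riccati solution, and for marginal plants it degrades as $q\to0$. Optimism (Abbasi-Yadkori and Szepesvári, 2011) and Thompson sampling (Abeille and Lazaric, 2017) choose other plausible models in order to explore. Our lower bound covers any such selection rule applied to offline data.

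**Robust control.** Robust gains can be computed from a confidence set directly (Dean et al., 2020), or by modifying the Riccati equation (Anderson and Moore, 1969; Chang and Peng, 1972). These methods do not ask that the gain be optimal, under the given cost, for a plausible model. Soroka and Shaked (1984) showed that the nominal LQR gain can be fragile. Known lower bounds for learning to stabilize exploit plants that are hard to stabilize jointly (Tsiamis et al., 2022; Zeng et al., 2023). Recent work separates static, dynamic and nonlinear feedback by which sets they can stabilize (Zeng et al., 2026; Shakouri et al., 2026). Our obstruction is different, since the sets considered here are easily stabilized by a static gain.

**Domain randomization.** Fujinami et al. (2025a) compare upper bounds on the burn-in times of the three approaches. Later work gives algorithms for the randomized objective (Fujinami et al., 2025b; Nguyen-Le and Matni, 2026; Pasdar and Adib Yaghmaie, 2026) and adds stability certificates to it (Modares, 2026). We know of no earlier result showing that randomization achieves something no single plausible model can.

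**Techniques.** We combine three classical tools: the return difference identity (Kalman, 1964; Shaked, 1986), the reflection of unstable poles under expensive control (Kwakernaak and Sivan, 1972), and the splitting of a perturbed Jordan block (see Moro et al., 1997).

**Notation.** Fix any norm on the parameter space, for example the Fisher information norm. Its closed balls are $\mathcal B(\theta,r)$. We write $\rho(M)$ for the spectral radius and $\chi_M(z)=\det(zI-M)$. A polynomial is *Hurwitz* if all its zeros have negative real part. Constants $c,C>0$ may depend on $\theta$, $Q$, $R$, the norm and the experiment design. They never depend on $q$, $r$ or $N$.

## 2 Problem Formulation

We fix a reference plant $\theta=[A\ B]$ satisfying the following assumption.

**Assumption.** The pair $(A,B)$ is stabilizable, and each eigenvalue of $A$ on the unit circle has geometric multiplicity one.

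For $m=1$ the second condition follows from the first. For a unit-circle eigenvalue $\lambda$, let $k_\lambda$ be its algebraic multiplicity and $w_\lambda$ a left eigenvector.

A model $\theta'$ *protects* a set of plants if $K_q(\theta')$ stabilizes every plant in the set. Our object of study is
$$D(r)=\sup_{0<q\le1}\ \inf\big\{\|\theta'-\theta\|:\ \theta'\text{ protects }\mathcal B(\theta,r)\big\}.$$
If $D(r)<r$, the ball is robustly stabilizable by certainty equivalence for every $q$. If $D(r)=O(r)$, a protecting model has the same order of accuracy as a member of the ball.

Let $\mathcal X$ be the invariant subspace of $A$ belonging to the eigenvalues in the closed unit disc. The pair induced on $\mathbb R^n/\mathcal X$ has a stabilizing gain of minimum input energy. Let $K_0$ be its pullback to $\mathbb R^n$. Thus $K_0$ vanishes on $\mathcal X$, and $K_0=0$ exactly when $\rho(A)\le1$.

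**Definition.** The plant is *exceptional* if it has an eigenvalue $\lambda\in\{1,-1\}$ with $4\mid k_\lambda$ and $w_\lambda^*BK_0=0$.

Stabilizability gives $w_\lambda^*B\ne0$. For $m=1$, the condition $w_\lambda^*BK_0=0$ therefore just says $\rho(A)\le1$.

### 2.1 Controller Synthesis Approaches

We use the data model of Fujinami et al. (2025a). The learner observes $N$ independent trajectories of fixed length from a true plant $\theta^\star$, driven by Gaussian inputs. We assume that the Fisher information $\mathsf{FI}(\theta)$ is positive definite. Let $\hat\theta$ be the least squares estimate, and let $G$ be their confidence ellipsoid at confidence level $3/4$. We compare three approaches.

- **Certainty equivalence (CE)** returns $K_q(\tilde\theta)$ for an estimate $\tilde\theta$. We allow $\tilde\theta$ to be any function of the data, of $q$ and of independent randomness.
- **Robust control (RC)** minimizes the worst-case excess cost over $G$.
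- **Domain randomization (DR)** minimizes the average of $J_q(K,\cdot)$ over a distribution of models.

The local parameter set is $\Theta_N=\mathcal B(\theta,N^{-1/2})$. An estimator *succeeds with accuracy* $e_N$ if, for every $\theta^\star\in\Theta_N$, with probability at least $3/4$,
$$\|\tilde\theta-\theta^\star\|\le e_N\quad\text{and}\quad K_q(\tilde\theta)\text{ stabilizes }\theta^\star.$$

## 3 Robustness Bounds for Controller Synthesis Approaches

Table 1 summarizes the results. All proofs are in the appendices.

| Plant | $D(r)$ as $r\to0$ | Burn-in of the best root-$N$ accurate CE | Burn-in of RC |
|---|---|---|---|
| No unit-circle eigenvalue | $0$ | $O(1)$ | $O(1)$ |
| Other non-exceptional plants | $\Theta(r)$ | $O(1)$ | $O(1)$ |
| Exceptional plants | $\gg r$ | $\Theta(1/q)$ | $O(1)$ |

*Table 1: Distance to the nearest protecting model, and burn-in times as functions of $q$.*

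### 3.1 Robustness of Certainty Equivalence

**Theorem 1.** *The following hold for all sufficiently small $r$.*

*(a) If $r\le c\sqrt q$, every model in $\mathcal B(\theta,r)$ protects $\mathcal B(\theta,r)$. If $A$ has no unit-circle eigenvalue, this holds for all $q$, so $D(r)=0$. Otherwise $D(r)\ge cr$.*

*(b) Suppose $\theta$ is not exceptional. There is a fixed matrix $\Delta$ such that $\theta'=\theta+r\Delta$ protects $\mathcal B(\theta,r)$ for every $q\in(0,1]$. On every plant in the ball, the gain $K=K_q(\theta')$ has state covariance at most $Cr^{-2}I$ and cost at most $C\,J_q(K,\theta')$.*

*(c) Suppose $\theta$ is exceptional. There is a matrix $\Delta_+$ of norm one with the following property. For every $L$ there is $c_L>0$ such that, if $r\le c_L$ and $q\le c_Lr^2$, no model in $\mathcal B(\theta,Lr)$ protects even the pair $\{\theta,\theta+r\Delta_+\}$. In particular, $D(r)/r\to\infty$.*

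In part (b), one model serves all values of $q$ at once. The proof of part (c) is unchanged if the two plants are each moved by at most $c_Lr$. The obstruction therefore also affects plants that are only close to an exceptional one.

Call $\theta$ *integrating of order* $k\ge1$ if $m=1$, the pair $(A,B)$ is controllable, and $\chi_A(z)=(z-1)^kg(z)$ with all zeros of $g$ in the open unit disc. Let $\phi_k$ be the monic polynomial obtained from $s^k-1$ by reflecting its right half-plane zeros across the imaginary axis. For $4\nmid k$, define
$$\Gamma_k=\sup\{\Gamma:\ \phi_k+y\text{ is Hurwitz for all }0\le y<\Gamma\},\qquad L_k=\frac1{\min\{2,\ \Gamma_k-1\}}.$$

**Theorem 2.** *Let $\theta$ be integrating of order $k$.*

*(a) If $4\nmid k$, then $D(r)/r\to L_k$ as $r\to0$. Moreover, $L_k=e^{\Theta(k\log k)}$ as $k\to\infty$.*

*(b) If $4\mid k$, then $c\,r^{k/(k+1)}\le D(r)\le C\,r^{k/(k+1)}$ for small $r$. The lower bound already holds for protecting the pair in Theorem 1(c), whenever $q\le cr^2$.*

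The limit does not depend on the norm, on $Q$ and $R$, or on the stable modes. Its first values are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\lim D(r)/r$ | $1/2$ | $1/2$ | $1/2$ | $\infty$ | $\approx11.1$ | $8$ | $\approx723$ | $\infty$ |

Small balls around an integrating plant are thus robustly stabilizable by certainty equivalence for all $q$ exactly when $k\le3$.

### 3.2 Robustness of Domain Randomization

On integrator chains, a second model removes the obstruction.

**Theorem 3.** *Let $\theta$ be integrating of any order, and let $\Delta_1=[\operatorname{adj}(I-A)^\top\ \ 0]$. There are $\eta,h_0>0$ such that the following holds for all $h\le h_0$, all $q\in(0,1]$, and all*
$$\theta_0\in\mathcal B(\theta,\eta h),\qquad\theta_1\in\mathcal B(\theta+h\Delta_1,\eta h).$$
*The function $J_q(K,\theta_0)+J_q(K,\theta_1)$ attains a finite minimum, and every minimizer stabilizes all of $\mathcal B(\theta,\eta h)$.*

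### 3.3 Burn-in Times

**Corollary 4.** *There are constants $C$ and $N_0$, independent of $q$, for which the following hold.*

*(a) Least squares succeeds with accuracy $CN^{-1/2}$ when $N\ge C/q$. For $N\ge N_0$ and every $\theta^\star\in\Theta_N$, RC stabilizes $\theta^\star$ with probability at least $3/4$.*

*(b) Suppose $\theta$ is not exceptional. Among the models that protect $G$, let $\tilde\theta$ be closest to $\hat\theta$ up to a factor of two. This estimator succeeds with accuracy $CN^{-1/2}$ for all $N\ge N_0$ and all $q$.*

*(c) Suppose $\theta$ is exceptional. For every $\Lambda$ there are $c_\Lambda,N_\Lambda>0$ such that no estimator succeeds with accuracy $\Lambda N^{-1/2}$ when $N_\Lambda\le N\le c_\Lambda/q$. If $\theta$ is also integrating of order $k$, the same holds for accuracy $cN^{-k/(2k+2)}$.*

*(d) Suppose $\theta$ is integrating. For $N\ge N_0$, all $q$ and every $\theta^\star\in\Theta_N$, DR with equal weights on*
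$$\hat\theta\quad\text{and}\quad\hat\theta+CN^{-1/2}\,[\operatorname{adj}(I-\hat A)^\top\ \ 0]$$
*stabilizes $\theta^\star$ with probability at least $3/4$.*

For four integrators and $N\ll1/q$, a model used for certainty equivalence must therefore be allowed an error of order $N^{-2/5}$, although the data locate the plant to within $N^{-1/2}$.

## 4 Examples

The mechanism can be seen by hand in the limit that Appendix A makes rigorous. After rescaling time, a perturbed chain of $k$ integrators becomes $Y^{(k)}=xY+U$. As $q\to0$, LQR for the model $x$ reflects the unstable zeros of $s^k-x$. Running that gain on a plant with parameter $x''$ adds $x-x''$ to the closed-loop polynomial.

### 4.1 Three Integrators

The model $x=1$ gives the closed loop
$$s^3+2s^2+2s+2-x''.$$
This is Hurwitz exactly when $|x''|<2$. The model protects a ball twice as wide as its own displacement, so $L_3=1/2$.

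### 4.2 Four Integrators

Four integrators describe, for instance, one lateral axis of a hovering quadrotor. Up to scaling there are two nonzero models, and their closed loops are
$$x=-1:\quad(s^2+\sqrt2s+1)^2-1-x'',\qquad\qquad x=1:\quad s^4+2s^3+2s^2+2s+2-x''.$$
The first has constant term $-x''$, so it is unstable for every $x''>0$. The second is Hurwitz only for $1<x''<2$, so it fails on the nominal plant. Neither protects a neighborhood of $x''=0$.

By contrast, a controllable single-input plant with characteristic polynomial $(z-1)^4(z-2)$ is not exceptional. Its gain is already of order one, and a small change of coordinates in the model then supplies the missing constant term.

## 5 Discussion

The results have three limitations.

- **Several Jordan blocks.** With several blocks at one unit-circle eigenvalue, the parameter $x$ becomes a matrix. We do not classify that case.
- **Number of models.** Theorem 3 covers integrating plants. We do not know whether two models suffice for every exceptional plant.
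- **Constants and computation.** Apart from $L_k$, the constants come from compactness arguments. The direction $\Delta$ in Theorem 1(b) is computed from eigenvectors of the reference plant. We give no efficient algorithm for the estimator in Corollary 4(b).

## 6 Conclusion

For most of the plants considered here, the short burn-in time of robust control can be obtained by biasing the model slightly and solving one Riccati equation. The exceptions are determined by a multiplicity modulo four. On the exceptional integrator chains no plausible model is enough, while randomizing over two is.

## Appendix A. Perturbation Analysis

Write $\theta'=\theta+\Delta'$ for the model and $\theta''=\theta+\Delta''$ for the plant on which its gain $K=K_q(\theta')$ is run. Set
$$F'=A'+B'K,\qquad F''=A''+B''K,\qquad F_0=A+BK_0.$$

We prove uniform statements by examining a sequence of putative counterexamples. We suppress its index and pass to subsequences freely. If $q\to q_0>0$ and $\theta'\to\theta$, then $K\to K_{q_0}(\theta)$, which stabilizes a neighborhood of $\theta$ with bounded resolvent. Every claim that a model protects a set is then immediate, so in proving such claims we assume $q\to0$.

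**Lemma A.1.** *If $\theta'\to\theta$ and $q\to0$, then $K\to K_0$.*

*Proof.* A fixed gain stabilizes all models near $\theta$, so their Riccati solutions are bounded. Any limit point is a positive semidefinite solution of the Riccati equation for $\theta$ with $q=0$, and its closed loop has spectral radius at most one. A stabilizable pair has exactly one such solution, called the strong solution (de Souza et al., 1986). The pullback of the stabilizing solution on $\mathbb R^n/\mathcal X$ is one, and its gain is $K_0$. ∎

The matrix $F_0$ agrees with $A$ on $\mathcal X$ and is stable on the quotient. It therefore has the same unit-circle eigenvalues as $A$, with the same Jordan blocks and right eigenvectors. Its other eigenvalues are stable.

Fix a unit-circle eigenvalue $\lambda$ with multiplicity $k$ and right eigenvector $v$. For $z=\lambda(1+\zeta)$ and $\zeta\to0$, write $\chi_A(z)\sim a\zeta^k$ and $\chi_{F_0}(z)\sim b\zeta^k$. Normalize left eigenvectors $w$ of $A$ and $\tilde w$ of $F_0$ by
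$$vw^*=\frac{\operatorname{adj}(\lambda I-A)}a=\lim_{\zeta\to0}\zeta^k(zI-A)^{-1},\qquad v\tilde w^*=\frac{\operatorname{adj}(\lambda I-F_0)}b=\lim_{\zeta\to0}\zeta^k(zI-F_0)^{-1}.$$
For $\Delta=[\Delta_A\ \Delta_B]$, define
$$\alpha(\Delta)=w^*\Delta_Av,\qquad\beta(\Delta)=\tilde w^*\Delta_Av.$$
These functionals are real when $\lambda$ is real.

**Lemma A.2.** *If $w^*BK_0=0$, then $\tilde w=w$. Otherwise $w$ and $\tilde w$ are linearly independent.*

*Proof.* Since $w^*F_0=\lambda w^*+w^*BK_0$, the two vectors are parallel exactly when $w^*BK_0=0$. The two resolvents agree on $\mathcal X$, so $w^*$ and $\tilde w^*$ agree there. Also $w^*$ is nonzero on $\mathcal X$, because it vanishes on the complementary invariant subspace. Hence the vectors are equal whenever they are parallel. ∎

We next record the return difference identity. Let $\Psi=R+B'^\top P'B'$, where $P'$ is the Riccati solution of the model, and let $H=(zI-A')^{-1}B'$. On $|z|=1$,
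$$(I-KH)^*\Psi(I-KH)=R+qH^*QH.$$
Take determinants and put $\psi=\det\Psi/\det R\ge1$. This gives
$$\psi\,|\chi_{F'}(z)|^2=|\chi_{A'}(z)|^2+q\,\big\|Q^{1/2}\operatorname{adj}(zI-A')B'R^{-1/2}\big\|_F^2+O(q^2).\tag{3}$$
To justify the remainder, note that the coefficient of $q^j$ is $|\chi_{A'}|^2$ times the sum of the squared moduli of the $j\times j$ minors of $Q^{1/2}HR^{-1/2}$. By Jacobi's identity, every minor of $(zI-A')^{-1}$ is, up to sign, a minor of $zI-A'$ divided by $\chi_{A'}$. So these coefficients are bounded. For $m=1$ there is no remainder.

At $\theta'=\theta$ and $z=\lambda$, the coefficient of $q$ in (3) is $|a|^2c_\lambda$, where
$$c_\lambda=\|Q^{1/2}v\|^2\,\|w^*BR^{-1/2}\|^2>0.$$

For $x\in\mathbb C$ and $\tau\ge0$, let $\phi_{x,\tau}$ be the unique monic polynomial of degree $k$ with zeros in the closed left half-plane and
$$|\phi_{x,\tau}(i\omega)|^2=|(i\omega)^k-x|^2+\tau\qquad(\omega\in\mathbb R).$$
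It is continuous in $(x,\tau)$, it is real when the right side is even in $\omega$, and $\phi_{1,0}=\phi_k$. For $\gamma>0$,
$$\phi_{\gamma x,\gamma^2\tau}(s)=\gamma\,\phi_{x,\tau}(s/\gamma^{1/k}).\tag{4}$$

**Lemma A.3 (Scaling limit).** *Let $h\to0$, $\epsilon=h^{1/k}$ and $d=\|\Delta'\|+\|\Delta''\|\to0$. Suppose that*
$$\frac{\alpha(\Delta')}h\to x,\qquad\frac{\beta(\Delta'-\Delta'')}h\to y,\qquad\frac{c_\lambda q}{h^2}\to\tau<\infty,$$
*and that*
$$d\,\big(d+\epsilon+\|K-K_0\|\big)=o(h).\tag{5}$$
*Write the $k$ eigenvalues near $\lambda$ of each of $A'$, $F'$ and $F''$ as $\lambda(1+\epsilon s_j)$. Then the $s_j$ converge to the zeros of*
$$s^k-x,\qquad\phi_{x,\tau}(s),\qquad\phi_{x,\tau}(s)+y,$$
*respectively. By Lemma A.1, condition (5) holds whenever $d=O(h)$.*

*Proof.* Put $z=\lambda(1+\epsilon s)$ with $s$ in a compact set. Expanding the determinant gives
$$\chi_{A'}(z)=\chi_A(z)-a\,\alpha(\Delta')+O\big(d(d+|z-\lambda|)\big).\tag{6}$$
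Hence $\chi_{A'}(z)/(ah)\to s^k-x$, which proves the first claim.

Let $\Pi(s)=\prod_j(s-s_j)$ be formed from the eigenvalues of $F'$. Since $F'\to F_0$, we have $\chi_{F'}(z)=(b+o(1))\,h\,\Pi(s)$. Passing to the limit in (3) at fixed points of the circle shows that $\psi\to|a/b|^2$. Now evaluate (3) at $z=\lambda e^{i\epsilon\omega}$ and divide by $|a|^2h^2$. For every real $\omega$ we get
$$\Big|\Pi\Big(\frac{e^{i\epsilon\omega}-1}\epsilon\Big)\Big|^2\to|(i\omega)^k-x|^2+\tau.$$
By interpolation at $k$ points, the coefficients of $\Pi$ are bounded. Its zeros have negative real part because $F'$ is stable. Every limit point of $\Pi$ is therefore $\phi_{x,\tau}$.

Finally, $F''=F'-E$ with $E=(\Delta'-\Delta'')\begin{bmatrix}I\\K\end{bmatrix}$. Using $K_0v=0$,
$$\begin{aligned}\chi_{F''}(z)&=\chi_{F'}(z)+\operatorname{tr}\big(\operatorname{adj}(zI-F')E\big)+O(d^2)\\&=\chi_{F'}(z)+b\,\beta(\Delta'-\Delta'')+O\big(d(d+|z-\lambda|+\|K-K_0\|)\big).\end{aligned}\tag{7}$$
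Dividing by $bh$ proves the last claim. ∎

We use Lemma A.3 in two ways.

- If $\phi_{x,\tau}+y$ has a zero with positive real part at some $\lambda$, then $F''$ is eventually unstable.
- If it is Hurwitz at every $\lambda$, then $F''$ is eventually stable. The eigenvalues near $\lambda$ then stay at distance at least $c\epsilon$ from the circle. Thus $|\chi_{F''}|\ge ch$ on the circle, and
$$\sup_{|z|=1}\|(zI-F'')^{-1}\|=O(1/h).\tag{8}$$

## Appendix B. The Limit Polynomials

A dot denotes the derivative in $s$. If a polynomial $f$ has all its zeros $s_j$ in the closed left half-plane, then at every point $i\omega$ that is not a zero,
$$\operatorname{Re}\frac{\dot f}{f}(i\omega)=\sum_j\frac{|\operatorname{Re}s_j|}{|i\omega-s_j|^2}\ge0.\tag{9}$$
The left side is the derivative of the phase of $f(i\omega)$. It is strictly positive if some zero lies off the axis.

**Lemma B.1.** *Let $x=1$ if $4\nmid k$, and let $x\in\{i,-1\}$ if $4\mid k$. Then $\phi_{x,\tau}$ is Hurwitz. So is $\phi_{x,\tau}+x$, except when $x=-1$ and $\tau=0$. In that case it has a simple zero at $0$, and its other zeros have negative real part.*

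*Proof.* In these cases $|(i\omega)^k-x|^2$ equals $1+\omega^{2k}$, or $(1+\omega^k)^2$ with $k$ even. So $\phi=\phi_{x,\tau}$ is real and Hurwitz, with $\phi(0)=\sqrt{1+\tau}$. On the axis $|\phi|\ge1$, with equality only if $\omega=\tau=0$.

The maximum principle for $1/\phi$ gives $|\phi|>1$ in the open right half-plane. Thus $\phi+x$ can vanish in the closed right half-plane only at $0$, and only if $\tau=0$ and $x=-1$. That zero is simple because $\dot\phi(0)>0$. ∎

**Lemma B.2.** *If $4\mid k$, then $f=\phi_{1,0}+1$ has a zero with positive real part.*

*Proof.* It suffices to violate (9). For $k=4$ we have $f=s^4+2s^3+2s^2+2s+2$, so $f(i)=1$ and $\dot f(i)=-4$.

Let $k\ge8$. Then $\phi=\phi_{1,0}=(s^2+1)p(s)^2$, where the zeros of $p$ are the $k/2-1$ roots of $s^k=1$ with negative real part. At $s=i$, each real quadratic factor of $p$ has phase $\pi/2$, and the factor $s+1$ has phase $\pi/4$. As $\omega$ increases from $0$ to $1$, the phase of $\phi(i\omega)$ therefore rises from $0$ to $(k/2-1)\pi/2>\pi$.

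So at some $\omega\in(0,1)$ we have $\phi(i\omega)=-\mu$, where $\mu=1-\omega^k\in(0,1)$. At that point
$$\operatorname{Re}\frac{\dot f}{f}=\frac{-\mu}{1-\mu}\operatorname{Re}\frac{\dot\phi}{\phi}<0.\qquad∎$$

**Lemma B.3.** *Let $4\nmid k$. Then $\phi_{1,\tau}+y$ is Hurwitz for all $\tau\ge0$ and $-1<y<\Gamma_k$. The polynomial $\phi_{1,0}+y$ has a zero with positive real part if $y<-1$, or if $y$ is slightly larger than $\Gamma_k$. Moreover, $\Gamma_k-1=e^{-\Theta(k\log k)}$ as $k\to\infty$.*

*Proof.* Both the modulus and the phase of $\phi_{1,\tau}(i\omega)$ increase strictly for $\omega>0$. Let $\omega_\tau$ be the frequency at which the phase reaches $\pi$, and let $\Gamma(\tau)$ be the modulus there. Both are infinite for $k\le2$.

For $-1<y<\Gamma(\tau)$, the polynomial $\phi_{1,\tau}+y$ has no zero on the axis. It is Hurwitz by continuity from $y=0$. At $\tau=0$ and $y=\Gamma(0)$ there is a simple zero at $i\omega_0$. Its velocity in $y$ is $-1/\dot\phi_{1,0}(i\omega_0)$, which has positive real part by (9). Hence $\Gamma(0)=\Gamma_k$. For $y<-1$ the constant term of $\phi_{1,0}+y$ is negative, which gives a positive real zero.

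Next we show $\Gamma(\tau)\ge\Gamma(0)$. By the gain–phase relation (Bode, 1945), the phase at $\omega$ equals
$$\frac1\pi\int_{\mathbb R}\frac{d\log|\phi_{1,\tau}(i\omega e^u)|}{du}\,\log\coth\frac{|u|}2\,du.$$
The slope in this integral is the nonnegative slope for $\tau=0$, multiplied by $|\phi_{1,0}|^2/(|\phi_{1,0}|^2+\tau)\le1$. Thus $\omega_\tau\ge\omega_0$, and so $\Gamma(\tau)\ge\Gamma(0)$.

Finally, the zeros of $\phi_k$ have modulus one, and their real parts sum to $-\Theta(k)$. By (9), the phase has derivative $\Theta(k)$ on $[0,1/2]$, so $\omega_0=\Theta(1/k)$. The quantity $\Gamma_k-1$ equals $\omega_0^k$ for even $k$ and $\sqrt{1+\omega_0^{2k}}-1$ for odd $k$. ∎

## Appendix C. Proof of Theorem 1

**Part (a).** Suppose $r/\sqrt q\to0$, and take $h=\sqrt q$. At every unit-circle eigenvalue we have $x=y=0$ and $\tau>0$, and $\phi_{0,\tau}$ is Hurwitz. If there is no such eigenvalue, then $F''\to F_0$, which is stable, whatever the ratio of $r$ to $q$.

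For the lower bound, suppose $\|\Delta'\|=o(r)$ and $q=o(r^2)$, and take $h=r$. Let $\Delta''$ be $r$ times a fixed unit matrix on which $\beta$ is positive. Then $x=\tau=0$ and $y<0$, so $s^k+y$ has a positive zero.

**Part (b).** Assign to each unit-circle eigenvalue with $\operatorname{Im}\lambda\ge0$ the pair
$$(x_\lambda,y_\lambda)=\begin{cases}(1,1),&4\nmid k_\lambda,\\(i,i),&4\mid k_\lambda,\ \lambda\notin\mathbb R,\\(-1,0),&4\mid k_\lambda,\ \lambda=\pm1.\end{cases}$$
In the last case $w$ and $\tilde w$ are independent by Lemma A.2, because $\theta$ is not exceptional. So in every case some vector $\xi_\lambda$, real if $\lambda$ is real, satisfies $w^*\xi_\lambda=x_\lambda$ and $\tilde w^*\xi_\lambda=y_\lambda$. Eigenvectors for distinct eigenvalues are independent, so there is a real matrix $\Delta_A$ with $\Delta_Av_\lambda=\xi_\lambda$ for all these $\lambda$.

By Lemma B.1, $\phi_{x_\lambda,\tau}+y_\lambda$ is Hurwitz for every $\tau\ge0$. Its modulus at $i\omega$ is continuous and positive, and tends to infinity with $|\omega|+\tau$. Hence there is $\mu>0$ such that $\phi_{x_\lambda,\tau}+y_\lambda+e$ is Hurwitz for all $\lambda$, all $\tau$ and all complex $|e|\le\mu$.

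Take $\Delta=L[\Delta_A\ 0]$, with $L$ so large that $|\beta|\le\mu L$ on the unit ball at every $\lambda$. Apply Lemma A.3 with $h=\max\{Lr,\sqrt q\}$, and let $\gamma=\lim Lr/h$. The limit polynomial is
$$\phi_{\gamma x_\lambda,\tau}+\gamma(y_\lambda+e),\qquad|e|\le\mu.$$
If $\gamma>0$, it is Hurwitz by (4). If $\gamma=0$, then $\tau>0$ and it is again Hurwitz. The conjugate eigenvalues follow by symmetry, so $F''$ is stable.

The covariance bound follows from (8). The cost bound follows from (8), the estimate $\|E\|=O(r)$, and the identity
$$(zI-F'')^{-1}=(zI-F')^{-1}\big(I-E(zI-F'')^{-1}\big).$$

**Part (c).** At the exceptional eigenvalue, $\alpha=\beta$ and both are real. Choose a unit matrix $\Delta_+$ with $x_+=\alpha(\Delta_+)>0$. If the claim fails for some $L$, there is a sequence of models protecting the pair with $r\to0$, $q=o(r^2)$ and $\|\Delta'\|\le Lr$. Apply Lemma A.3 with $h=r$, so that $\tau=0$ and $x$ is real.

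If $x>0$, the plant $\theta$ has limit polynomial $\phi_{x,0}+x$. This has a zero with positive real part by Lemma B.2 and (4).

If $x\le0$, the plant $\theta+r\Delta_+$ has limit polynomial $\phi_{x,0}+x-x_+$. Its constant term is $|x|+x-x_+<0$, so it has a positive zero.

In either case one of the two plants is unstable, a contradiction. ∎

## Appendix D. Proof of Theorem 2

For an integrating plant we have $K_0=0$, $\alpha=\beta$ and $a=b=g(1)>0$. We first estimate the gain.

**Lemma D.1.** *Let $h\to0$, $\epsilon=h^{1/k}$ and $\|\Delta'\|+\sqrt q=O(h)$. Then $\|K\|=O(\epsilon)$. If also $4\mid k$, $x=-1$ and $\tau=0$, then*
$$\operatorname{tr}A'-\operatorname{tr}F'=\kappa\epsilon+o(\epsilon),\qquad\psi=1+\kappa\epsilon+o(\epsilon),$$
*where $-\kappa<0$ is the sum of the zeros of $\phi_{-1,0}$.*

*Proof.* Split $\chi_{A'}$ and $\chi_{F'}$ into a monic factor with zeros near $1$ and a monic factor with zeros near those of $g$. Lemma A.3 describes the first factors.

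For the second factors, note that (3) with $m=1$ is a polynomial identity
$$\psi\,z^n\chi_{F'}(z)\chi_{F'}(1/z)=z^n\chi_{A'}(z)\chi_{A'}(1/z)+O(q).$$
Fix a circle about the origin of radius less than one that encloses the zeros of $g$. Inside it, the two products vanish exactly at the zeros of the respective second factors. The contour integrals for the power sums of these zeros show that the second factors differ by $O(q)$.

Thus $\chi_{F'}-\chi_{A'}=O(\epsilon)$. By controllability, the linear map from $K$ to this difference has a bounded inverse, so $\|K\|=O(\epsilon)$. Summing the eigenvalues gives the trace formula. Multiplying the factors at $z=-1$ gives
$$\chi_{A'}(-1)/\chi_{F'}(-1)=1+\kappa\epsilon/2+o(\epsilon).$$
The formula for $\psi$ now follows from (3) at $z=-1$. ∎

**Part (a).** Let $\|\alpha\|_*$ be the dual norm of $\alpha$. In units of $r\|\alpha\|_*$, the values $x''=\alpha(\Delta'')$ over the ball fill $[-1,1]$. The values $\alpha(\Delta')$ over models within distance $Lr$ fill $[-L,L]$.

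Let $L>L_k$, and choose a model with value $L$. Apply Lemma A.3 with $h=\max\{r\|\alpha\|_*,\sqrt q\}$. The limit is either $\phi_{0,\tau}$ with $\tau>0$, or a rescaling of some $\phi_{1,\tau}+y$ with
$$|y-1|\le1/L<\min\{2,\Gamma_k-1\}.$$
Both are Hurwitz, the second by Lemma B.3.

Now let $L<L_k$ and $q=o(r^2)$, and take $h=r\|\alpha\|_*$. If $x\le0$, the plant with $x''=1$ is unstable, as in Theorem 1(c). If $0<x\le L$, the limits are rescalings of $\phi_{1,0}+y$, where $y$ ranges over $[1-1/x,\,1+1/x]$. This interval extends below $-1$ or above $\Gamma_k$, so Lemma B.3 gives an unstable plant.

Thus $D(r)/r\to L_k$. The growth of $L_k$ also follows from Lemma B.3.

**Part (b), lower bound.** Suppose that $\theta'$ protects $\{\theta,\theta+r\Delta_+\}$, with $q=o(r^2)$ and $d=\|\Delta'\|+r=o(r^{k/(k+1)})$. Lemma D.1 gives $\|K\|=O(d^{1/k})$, so
$$d(d+\|K\|)=o(r).$$
By (3), (6) and $\psi\ge1$,
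$$\chi_{F'}(1)\le|\chi_{A'}(1)|+O(\sqrt q)=a|\alpha(\Delta')|+o(r).$$
Stability of the plant $\theta+r\Delta_+$ and (7) at $z=1$ then give
$$0<\chi_{F''}(1)\le a|\alpha(\Delta')|+a\,\alpha(\Delta')-a\,x_+r+o(r).$$
It follows that $h:=\alpha(\Delta')\ge cr$. For this $h$ we have $d\epsilon=o(h^{k/(k+1)+1/k})=o(h)$, so (5) holds. Lemma A.3 applies to the plant $\theta$ with $x=y=1$ and $\tau=0$. By Lemma B.2 that plant is unstable, a contradiction.

**Part (b), upper bound.** Let $h=(\Lambda r)^{k/(k+1)}$ for a large constant $\Lambda$, and let $u=\operatorname{adj}(I-A)B\ne0$. Define
$$\ell=\frac{ah\,u^\top}{u^\top u},\qquad S=I+B\ell,\qquad A'=S^{-1}(A-B\ell)S,\qquad B'=S^{-1}B.$$
Then $\|\Delta'\|=O(h)$. For every row vector $M$ we have $\chi_{A+BM}(1)=-Mu$. In particular $\chi_{A'}(1)=ah$, so $\alpha(\Delta')/h\to-1$ by (6). Note also that $r=o(h)$.

Suppose first that $q/h^2$ stays away from zero. Apply Lemma A.3 at the scale $\max\{h,\sqrt q\}$. The limit is $\phi_{-\gamma,\tau}-\gamma$ with $\gamma\ge0$ and $\tau>0$. It is Hurwitz, by Lemma B.1 and (4) when $\gamma>0$.

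Suppose now that $q=o(h^2)$. Every plant in the ball has limit polynomial $\phi_{-1,0}-1$. By Lemma B.1, all eigenvalues of $F''$ are stable except possibly one, which is real and close to $1$. It therefore suffices to show that $\chi_{F''}(1)>0$.

Put $K^\circ=KS^{-1}$. Then $F'$ is similar to $A-B\ell+BK^\circ$. Hence
$$\chi_{F'}(1)=ah-K^\circ u,\qquad K^\circ B=\operatorname{tr}F'-\operatorname{tr}A'.$$
Since $Su=u+ahB$,
$$\chi_{A+BK}(1)=-K^\circ Su=\chi_{F'}(1)-ah+ah\,(\operatorname{tr}A'-\operatorname{tr}F').$$
By (3), $\chi_{F'}(1)\ge ah\,\psi^{-1/2}$. Lemma D.1 now gives
$$\chi_{A+BK}(1)\ge\big(a\kappa/2+o(1)\big)h\epsilon=\big(a\kappa/2+o(1)\big)\Lambda r.$$
Moving from $\theta$ to any plant in the ball changes this determinant by at most $Cr$, with $C$ independent of $\Lambda$. For large $\Lambda$ it stays positive. ∎

## Appendix E. Proof of Theorem 3

Consider a sequence with $h\to0$ and $\eta\to0$. Let $\|\cdot\|_2$ denote the $L^2$ norm on the unit circle. Each $J_q(\cdot,\theta_j)$ is continuous on its stabilizing set and has compact sublevel sets. So the minimum is attained as soon as the objective is finite somewhere.

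Suppose $q\to q_0>0$. Comparison with $K_{q_0}(\theta)$ shows that the excess cost of a minimizer $K$ on $\theta_0$ tends to zero. This excess is at least $c\|K-K_q(\theta_0)\|^2$. Hence $K\to K_{q_0}(\theta)$, and the claim follows.

Now let $q\to0$. Put $\bar h=\max\{h,\sqrt q\}$, $\epsilon=\bar h^{1/k}$ and $\tau=\lim q/\bar h^2$.

**Step 1: the minimum is $O(\epsilon)$.** Choose $\bar K$ so that $\bar F=A+B\bar K$ has characteristic polynomial $(z-1+\Lambda\epsilon)^kg(z)$. Then $\bar K\to0$, and on the unit circle
$$\|(zI-\bar F)^{-1}\|\le C\big(|z-1|+\Lambda\epsilon\big)^{-k}.$$
The two models change $\bar F$ by $O(\epsilon^k)$. For a large fixed $\Lambda$, the small gain theorem shows that $\bar K$ stabilizes both, at a cost at most four times its cost on $\theta$.

The state cost on $\theta$ is $O(q\epsilon^{1-2k})=O(\epsilon)$. The controllability matrix of $(\bar F,B)$ has a bounded inverse, so the input cost is at most
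$$C\sum_{t\ge0}|\bar K\bar F^tB|^2=C\,\|\chi_A/\chi_{\bar F}-1\|_2^2=O(\epsilon).$$

**Step 2: a minimizer has a scaling limit.** Let $K$ be a minimizer. Write $\theta_j=[A_j\ B_j]$, $p_j=\chi_{A_j}$ and $f_j=\chi_{A_j+B_jK}$. Step 1 gives $\|K\|^2=O(\epsilon)$, so $f_j\to\chi_A$. We have
$$K(zI-A_0-B_0K)^{-1}B_0=\frac{p_0}{f_0}-1,\qquad(zI-A_0-B_0K)^{-1}B_0=\frac{\operatorname{adj}(zI-A_0)B_0}{f_0}.$$
The last numerator is bounded away from zero on the circle, by controllability. Step 1 therefore implies
$$\|1-p_0/f_0\|_2^2+q\,\|1/f_0\|_2^2\le C\epsilon.\tag{10}$$

Put $z=1+\epsilon s$. Then $p_0(z)/(a\bar h)\to s^k$. Also $f_0(z)=(a+o(1))\,\bar h\,\Pi(s)$, where $\Pi$ is monic of degree $k$ with zeros in the left half-plane. We substitute $z=e^{i\epsilon\omega}$ in (10) and use Fatou's lemma.

If the coefficients of $\Pi$ were unbounded, then along a subsequence $p_0/f_0\to0$ for almost every $\omega$. This would give $\int_{\mathbb R}1\,d\omega<\infty$. So $\Pi$ converges to a monic polynomial $\phi$ with zeros in the closed left half-plane, and
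$$\int_{\mathbb R}\frac{|\phi(i\omega)-(i\omega)^k|^2+\tau}{|\phi(i\omega)|^2}\,d\omega<\infty.$$

**Step 3: the limit is Hurwitz.** Finiteness of this integral excludes a zero of $\phi$ at $i\omega$, unless $\omega=0$ and $\tau=0$. If $\tau=0$, then eventually $\bar h=h$. Stability of the second model gives
$$0<f_1(1)=f_0(1)-ah\,\alpha(\Delta_1)+o(h).$$
Hence $\phi(0)\ge\alpha(\Delta_1)=\|\operatorname{adj}(I-A)\|_F^2/a>0$, and $\phi$ is Hurwitz.

Every plant in $\mathcal B(\theta,\eta h)$ has closed-loop polynomial $f_0+o(h)$. It has the same scaling limit, and its remaining eigenvalues converge to the zeros of $g$. It is therefore eventually stable. ∎

## Appendix F. Proof of Corollary 4

We use the following consequence of the least squares analysis of Fujinami et al. (2025a, Appendix C). There are $\Lambda_0\ge1$ and $N_0$ such that, for $N\ge N_0$ and every $\theta^\star\in\Theta_N$, with probability at least $3/4$,
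$$\theta^\star,\hat\theta\in G\subset\mathcal B(\theta,r_N),\qquad r_N=\Lambda_0N^{-1/2}.\tag{11}$$
These constants do not involve the cost. Parts (a), (b) and (d) are proved on this event.

**Part (a).** If $N\ge C/q$, then $r_N\le c\sqrt q$, and Theorem 1(a) applies. For RC, the fixed gain $K_1(\theta)$ stabilizes $\mathcal B(\theta,r_N)$ for large $N$. The robust objective then has a finite minimum, so its minimizer stabilizes $\theta^\star$.

**Part (b).** By Theorem 1(b), some model within $Cr_N$ of $\theta$ protects $G$. Hence $\|\tilde\theta-\theta^\star\|=O(r_N)$, and $K_q(\tilde\theta)$ stabilizes $\theta^\star\in G$.

**Part (c).** We use Le Cam's two-point method. Let $\theta_+=\theta+r\Delta_+$ with $r=c_0N^{-1/2}$. The Kullback–Leibler divergence between the laws of the data under $\theta$ and $\theta_+$ is $\frac N2\|\theta_+-\theta\|_{\mathsf{FI}(\theta)}^2$. For small $c_0\le1$, Pinsker's inequality bounds their total variation distance by $1/4$.

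Suppose an estimator succeeds. Under $\theta$, its two success events have probabilities at least $3/4$ and $1/2$, so they intersect. An output in the intersection lies within $(\Lambda/c_0)r$ of $\theta$ and protects $\{\theta,\theta_+\}$. This contradicts Theorem 1(c) when $N$ is large and $qN$ is small. For integrating plants, use Theorem 2(b) instead.

**Part (d).** Put $h=CN^{-1/2}$ with $C\ge2\Lambda_0/\eta$. On the event (11), we have $\|\hat\theta-\theta\|\le\eta h/2$, and the estimated direction differs from $\Delta_1$ by $O(N^{-1/2})$. For large $N$ the two models satisfy the hypotheses of Theorem 3, and $\theta^\star\in\mathcal B(\theta,\eta h)$. ∎
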